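# A Short Proof of Fluid-Limit Optimality of Queue Back-Pressure Random Access in Multi-hop Networks with Strongly Connected Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We consider a slotted-Aloha network with fixed multi-hop routes and a strongly connected link dependence graph. Liu and Stolyar showed that, with saturated sources, the fluid sample paths of *queue back-pressure random access* (QBRA) converge uniformly to the weighted proportionally fair end-to-end allocation. We give a short, self-contained proof of this theorem. It keeps their Lyapunov function, but needs no convexity or smoothness of the log-throughput region, no KKT conditions, and no analysis of the Lyapunov drift near the boundary. A further estimate shows that the convergence is exponential.

Under strict feasibility, the same method proves their two companion results: convergence with minimum flow rates, uniformly over compact sets of initial states, and stability with i.i.d. exogenous arrivals.

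## I. Introduction

Nodes of a wireless ad hoc network must share a channel with little coordination. MaxWeight scheduling [10] attains the largest possible throughput region, but generally calls for a central scheduler. Slotted Aloha gives up some throughput in exchange for local operation: the access probabilities that maximize a weighted sum of log-throughputs have an explicit local formula [4], [3]. For single-hop flows, queue lengths can serve as the weights [3], [9].

Liu and Stolyar [5] treated multi-hop flows by using queue differentials as the weights, and called the algorithm QBRA. Their main theorem [5, Theorem 1] assumes saturated sources and a strongly connected link dependence graph. It says that all fluid sample paths converge uniformly to the optimum.

Their proof uses the dual function as a Lyapunov function. It imports from [3] the strict convexity of the log-throughput region and the smooth parameterization of its Pareto boundary, and identifies the limit by KKT conditions. It then needs three arguments about the boundary of the state space: paths leave it at once (a case analysis, repeated link by link), they never return, and the drift tends to $-\infty$ near it. The last two are given in outline. There is also a journal version [6], which we have not been able to consult. Our comparisons refer to [5], and we know of no proof by another route.

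The contributions of this paper, all under strong connectivity, are the following.

(i) We prove the main theorem in full, uniformity included (Section V-C). One chain of inequalities, (11), shows that a duality gap forces unequal rates on some route. This bounds the drift explicitly, however close the state is to the boundary. A single Gronwall estimate handles both exit from the boundary and non-return. Gibbs' inequality and a short ratio argument replace the geometry of [3].

(ii) For saturated sources without minimum rates, we obtain a uniform exponential rate of convergence (Corollary 1).

(iii) Under strict feasibility, we give full proofs of the results on minimum rates (Section V-D) and on stability with i.i.d. arrivals (Section VI), which are outlined in [5].

The Lyapunov function and the formula for its derivative are due to [5]. Massoulié [7] used the same kind of function for proportionally fair bandwidth sharing, treating the boundary by Dini derivatives. Our drift bound in Section VI follows his observation that some rate must exceed its load by a fixed factor. Related entropy arguments appear in [1] and [11], the latter with Pinsker's inequality. The ratio argument is the classical one from Perron–Frobenius theory. That a nonnegative function has zero derivative at its zeros is a standard tool for fluid models.

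## II. Basic Notation and Definitions

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the $\ell^1$ norm. The relations $\preceq,\prec$ and the logarithm act componentwise. We set $\log 0=-\infty$, $0\log 0=0$ and $[x]^+=\max\{x,0\}$. A dot over a symbol denotes its time derivative.

*Gibbs' inequality* is used in the following form. If the numbers $c_k\ge0$ have sum $C$, then a probability vector $\boldsymbol\pi$ maximizes $\sum_k c_k\log\pi_k$ if and only if $C\pi_k=c_k$ for all $k$.

## III. System Model

### A. Wireless Network Model

The model is that of [5]. Each of finitely many flows $r$ follows a fixed route of $m_r$ links, and the links of the network are those used by some flow. A *virtual link* $i=(r,j)$ is the $j$-th hop of route $r$. There are $d$ virtual links. We write the components of $\boldsymbol x\in\mathbb R^d$ as $x_i$ or $x^{(r)}_j$, and drop the superscript when the route is fixed.

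Let $n(i)$ be the transmitter of $i$, and let $\mathcal O_n=\{i:n(i)=n\}$. The set $\mathcal S_n\supseteq\mathcal O_n$ consists of the virtual links whose receiver is in the interference range of node $n$. Time is slotted, and a node makes at most one attempt per slot. An attempt on $i$ succeeds exactly when no node $n$ with $i\in\mathcal S_n\setminus\mathcal O_n$ transmits. For a vector of weights $\boldsymbol w$, put
$$W_n(\boldsymbol w)=\sum_{k\in\mathcal S_n}w_k .$$

The *link dependence graph* has an edge $i\to k$ whenever $k\in\mathcal S_{n(i)}$. As in [5], we assume throughout that it is strongly connected. (Drawing it on links or on virtual links gives the same condition.) We use only the following consequence. If $\boldsymbol w\succeq0$ is nonzero but has a zero component, then
$$w_i=0<W_{n(i)}(\boldsymbol w)\quad\text{for some } i. \tag{1}$$
Indeed, some edge leads from the zero set of $\boldsymbol w$ to its complement.

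### B. Saturation Throughput Region and its Properties

Suppose the nodes act independently, and an attempt is made on $i$ with probability $p_i$. Let $\mathcal P$ be the set of $\boldsymbol p\succeq0$ with $P_n:=\sum_{i\in\mathcal O_n}p_i\le1$ for all $n$. The throughputs are
$$\mu_i(\boldsymbol p)=p_i\prod_{n:\ i\in\mathcal S_n\setminus\mathcal O_n}(1-P_n). \tag{2}$$
The *saturation throughput region* $\mathcal M$ consists of all $\boldsymbol v$ with $0\preceq\boldsymbol v\preceq\boldsymbol\mu(\boldsymbol p)$ for some $\boldsymbol p\in\mathcal P$. It is a compact subset of $[0,1]^d$ and contains a positive vector. So for $\boldsymbol w\succeq0$ the quantity
$$H(\boldsymbol w)=\max_{\boldsymbol v\in\mathcal M}\boldsymbol w\cdot\log\boldsymbol v=\max_{\boldsymbol p\in\mathcal P}\boldsymbol w\cdot\log\boldsymbol\mu(\boldsymbol p) \tag{3}$$
is finite and nonpositive. The access formula of [4], [3] is
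$$p_i(\boldsymbol w)=w_i/W_{n(i)}(\boldsymbol w), \tag{4}$$
with $p_i(\boldsymbol w)=0$ when $w_i=0$. We recall its derivation.

**Proposition 1:** Let $\boldsymbol w\succeq0$. A vector $\boldsymbol p\in\mathcal P$ is a maximizer in (3) if and only if
$$w_i=p_iW_{n(i)}(\boldsymbol w)\quad\text{for all } i. \tag{5}$$
In particular, $\boldsymbol p(\boldsymbol w)$ is one. The function $H$ is continuous on $\{\boldsymbol w\succeq0\}$ and smooth on $\{\boldsymbol w\succ0\}$. Every maximizer $\boldsymbol v\in\mathcal M$ satisfies:

- (R1) $v_i>0$ whenever $w_i>0$;
- (R2) $W_{n(i)}(\boldsymbol w)\,v_i\le w_i$ for all $i$;
- (R3) $\boldsymbol v=\boldsymbol\mu(\boldsymbol p(\boldsymbol w))$ if $\boldsymbol w\succ0$.

*Proof:* Put $B_n=\sum_{k\in\mathcal S_n\setminus\mathcal O_n}w_k$. By (2),
$$\boldsymbol w\cdot\log\boldsymbol\mu(\boldsymbol p)=\sum_n\Big[\sum_{i\in\mathcal O_n}w_i\log p_i+B_n\log(1-P_n)\Big]. \tag{6}$$
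The $n$-th bracket involves only the probability vector chosen by node $n$, and its coefficients sum to $W_n$. Gibbs' inequality gives (5). With $\varphi(x)=x\log x$, the maximum of the bracket is $\sum_{i\in\mathcal O_n}\varphi(w_i)+\varphi(B_n)-\varphi(W_n)$. This gives the regularity of $H$.

Property (R1) holds because $H$ is finite. If $\boldsymbol v\preceq\boldsymbol\mu(\boldsymbol p)$ is a maximizer, then so is $\boldsymbol p$, and $v_i=\mu_i(\boldsymbol p)$ wherever $w_i>0$. Now (R2) and (R3) follow from (5) and $v_i\le p_i$. ■

### C. Queueing Dynamics

Let $Q^{(r)}_j(t)$ be the number of packets waiting at virtual link $(r,j)$, with $Q^{(r)}_{m_r+1}\equiv0$. Let $h^{(r)}_j(t)$ be the indicator of a success on $(r,j)$ in slot $t$. On each route,
$$Q_j(t+1)=Q_j(t)+h_{j-1}(t)-h_j(t),\qquad 2\le j\le m_r .$$
The source queue $Q_1$ is specified separately in each setting below.

## IV. Queue Back-Pressure Random Access

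In slot $t$, QBRA uses the probabilities (4) with the weights $w_j=[Q_j(t)-Q_{j+1}(t)]^+$. In all our settings, the difference $Q_j-Q_{j+1}$ can fall only when hop $j$ succeeds. This requires the difference to be positive, and lowers it by at most 2. Hence the inequalities
$$Q_j\ge Q_{j+1}-1 \tag{7}$$
are preserved. Following [5], we assume that they hold initially.

For $\boldsymbol q\in\mathbb R^d$ we define $\Delta\boldsymbol q$ by $\Delta q_j=q_j-q_{j+1}$, where $q_{m_r+1}=0$.

## V. Utility Based End-to-End Throughput Allocation

### A. Problem Formulation

Given $\theta^{(r)}>0$, the weighted proportionally fair allocation solves
$$\max_{\boldsymbol v\in\mathcal M}\ \sum_r\theta^{(r)}\log v^{(r)}_1\quad\text{subject to}\quad v^{(r)}_1\le\dots\le v^{(r)}_{m_r}\ \text{ for all } r. \tag{8}$$
The optimal value $U^*\le0$ is finite, and is attained by compactness. Fix any solution $\boldsymbol v^*$, necessarily positive, and any $\boldsymbol p^*\in\mathcal P$ with $\boldsymbol v^*\preceq\boldsymbol\mu(\boldsymbol p^*)$.

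Attach a multiplier $q_j$ to the constraint $\log v_{j-1}\le\log v_j$, and put $q_1=\theta$ on each route. The Lagrangian is then $\Delta\boldsymbol q\cdot\log\boldsymbol v$. Its supremum over positive $\boldsymbol v\in\mathcal M$ is $H(\Delta\boldsymbol q)$ if $\Delta\boldsymbol q\succeq0$, and $+\infty$ otherwise. Thus the *dual problem* is to minimize $H(\Delta\boldsymbol q)$ over the compact set
$$\mathcal D=\{\boldsymbol q:\ \theta^{(r)}=q^{(r)}_1\ge\dots\ge q^{(r)}_{m_r}\ge0\ \text{ for all } r\}.$$
For $\boldsymbol q\in\mathcal D$, the weights $\boldsymbol w=\Delta\boldsymbol q$ sum to $\theta^{(r)}$ along route $r$. This gives weak duality:
$$U^*\le\boldsymbol w\cdot\log\boldsymbol v^*\le\boldsymbol w\cdot\log\boldsymbol\mu(\boldsymbol p^*)\le H(\boldsymbol w). \tag{9}$$

### B. Application of QBRA. Fluid Limit

Each source is saturated and keeps $Q^{(r)}_1=\lfloor\theta^{(r)}/\eta\rfloor$, where $\eta>0$ is small.

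**Definition 1:** A *fluid sample path* (FSP) consists of a Lipschitz path $\boldsymbol q(t)\in\mathcal D$ and rates $\boldsymbol v(t)\in[0,1]^d$, $t\ge0$, with two properties. First, $\boldsymbol v(t)$ satisfies (R1)–(R3) for the weights $\boldsymbol w(t)=\Delta\boldsymbol q(t)$. Second, for almost every $t$, on each route and for $2\le j\le m_r$,
$$\dot q_j=\begin{cases}v_{j-1}-v_j,&q_j>0,\\ [v_{j-1}-v_j]^+,&q_j=0.\end{cases} \tag{10}$$
A time $t>0$ is *regular* if $\boldsymbol q$ is differentiable at $t$ and these equations hold.

In [5], $\boldsymbol v(t)$ is a maximizer in (3). By Proposition 1, our definition includes all such paths. The next statement, whose proof is omitted in [5], connects the definition with the stochastic system.

**Proposition 2 (Fluid Limit):** Let $\eta\downarrow0$ along a summable sequence. Almost surely, every subsequence of the processes $\eta\boldsymbol Q(\lfloor t/\eta\rfloor)$ has a further subsequence that converges, uniformly on compact sets, to the path $\boldsymbol q$ of an FSP. In particular, FSPs exist.

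*Proof:* The number of successes on $i$, minus the sum of their conditional probabilities, is a martingale with increments bounded by 1. After rescaling it tends to zero almost surely, uniformly on compact sets, by Doob's inequality and Borel–Cantelli. By Arzelà–Ascoli, the rescaled queues and success counts have Lipschitz subsequential limits. Let $v_i$ be the derivative of the limiting count. Then $\boldsymbol q(t)\in\mathcal D$ by (7), and $\dot q_j=v_{j-1}-v_j$ almost everywhere. This implies (10), since $\dot q_j=0$ almost everywhere on $\{q_j=0\}$.

The function $\mu_i(\boldsymbol p(\cdot))$ is scale invariant, and it is continuous wherever $W_{n(i)}>0$. Indeed, if $w_i>0$, all denominators involved are at least $w_i$. If $w_i=0$, use the bound $\mu_i\le w_i/W_{n(i)}$. So $v_i=\mu_i(\boldsymbol p(\boldsymbol w))$ at almost every time with $W_{n(i)}>0$, which gives (R1)–(R3). On the exceptional null set, put $\boldsymbol v=\boldsymbol\mu(\boldsymbol p(\boldsymbol w))$. ■

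### C. Asymptotic Optimality

**Theorem 1** ([5, Theorem 1])**:** Let the link dependence graph be strongly connected and all $\theta^{(r)}>0$. Then (8) and its dual have unique solutions $\boldsymbol v^*$ and $\boldsymbol q^*$. As $t\to\infty$, we have $\boldsymbol q(t)\to\boldsymbol q^*$ and $\boldsymbol v(t)\to\boldsymbol v^*$, uniformly over all FSPs.

The idea is that $H$ falls whenever the rates along a route differ, and they must differ while $H$ exceeds $U^*$. The key Lemma 1 quantifies the second fact. Put
$$\Theta=\sum_r\theta^{(r)},\qquad \beta=\exp\big(U^*/\min_r\theta^{(r)}\big),\qquad \gamma(\epsilon)=\beta\,(1-e^{-\epsilon/\Theta}).$$

**Lemma 1:** Let $\boldsymbol q\in\mathcal D$, $\boldsymbol w=\Delta\boldsymbol q\succ0$ and $\boldsymbol v=\boldsymbol\mu(\boldsymbol p(\boldsymbol w))$. If $H(\boldsymbol w)\ge U^*+\epsilon$ with $\epsilon>0$, then two rates on some route differ by at least $\gamma(\epsilon)$.

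*Proof:* Let $a_r$ and $b_r$ be the smallest and the largest rate on route $r$. Then
$$\sum_r\theta^{(r)}\log a_r\ \le\ U^*\ \le\ H(\boldsymbol w)\ \le\ \sum_r\theta^{(r)}\log b_r . \tag{11}$$
The first inequality holds because lowering all rates on each route $r$ to $a_r$ gives a feasible point of (8). The second is (9). The third holds because $H(\boldsymbol w)=\boldsymbol w\cdot\log\boldsymbol v$.

All terms of the last sum are nonpositive, so each is at least $U^*$. Hence $b_r\ge\beta$ for every $r$. The two outer sums differ by at least $\epsilon$, so $a_r\le e^{-\epsilon/\Theta}b_r$ for some $r$. On that route, $b_r-a_r\ge\gamma(\epsilon)$. ■

**Lemma 2:** Every FSP has $\boldsymbol w(t)\succ0$ for all $t>0$.

*Proof:* At regular times, for $1\le j\le m_r$,
$$\dot q_j\ge-v_j,\qquad \dot q_{j+1}\le v_j,\qquad\text{and so}\qquad \dot w_j\ge-2v_j . \tag{12}$$

First, all rates are positive at a regular time. Otherwise, let $j,\dots,k$ be a maximal run of hops with zero rate on some route. By (R1) their weights vanish. So the nonnegative function $q_j-q_{k+1}$ is zero at this time, and therefore $\dot q_j=\dot q_{k+1}$. But if $j>1$, then $\dot q_j=v_{j-1}>0\ge\dot q_{k+1}$. If $j=1$, then $q_{k+1}=q_1>0$, so $k<m_r$ and $\dot q_{k+1}=-v_{k+1}<0\le\dot q_1$.

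Now suppose that $\boldsymbol w(t)$ has a zero component for some $t>0$, and take $i$ as in (1). Choose $\sigma>0$ and a regular time $s<t$ such that $W_{n(i)}\ge\sigma$ on $[s,t]$. By (R2), $w_i\ge\sigma v_i$ on this interval. Hence $w_i(s)>0$, and (12) gives $\dot w_i\ge-2w_i/\sigma$ almost everywhere on it. Thus $w_i(t)\ge w_i(s)e^{-2(t-s)/\sigma}>0$, a contradiction. ■

*Proof of Theorem 1.*

*Descent.* By Lemma 2, $H(\boldsymbol w(t))$ is locally Lipschitz on $t>0$, and $\boldsymbol v(t)=\boldsymbol\mu(\boldsymbol p(\boldsymbol w(t)))\succ0$ there. Fix a regular $t$ and put $\boldsymbol u=\log\boldsymbol v(t)$. The function $s\mapsto H(\boldsymbol w(s))-\boldsymbol w(s)\cdot\boldsymbol u$ is nonnegative and vanishes at $s=t$. Therefore
$$\frac{d}{dt}H(\boldsymbol w)=\dot{\boldsymbol w}\cdot\boldsymbol u=\sum_r\Big[\dot q^{(r)}_1u^{(r)}_1-\sum_{j=2}^{m_r}\dot q^{(r)}_j\big(u^{(r)}_{j-1}-u^{(r)}_j\big)\Big]. \tag{13}$$
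Here $\dot q_1=0$, and $\dot q_j=v_{j-1}-v_j$ since all queues are positive. The logarithm has slope at least 1 on $(0,1]$, so
$$\frac{d}{dt}H(\boldsymbol w)\le-\|\dot{\boldsymbol q}\|^2 . \tag{14}$$

Up to sign, a difference of two rates on a route is a sum of at most $d$ components of $\dot{\boldsymbol q}$. By Lemma 1 and Cauchy–Schwarz, $H$ thus falls at rate at least $\gamma(\epsilon)^2/d$ while it exceeds $U^*+\epsilon$. It never increases, and it stays in $[U^*,0]$. Hence every FSP satisfies
$$\boldsymbol q(t)\in\mathcal K_\epsilon:=\{\boldsymbol q\in\mathcal D:\ H(\Delta\boldsymbol q)\le U^*+\epsilon\}\qquad\text{for all } t>d\,|U^*|/\gamma(\epsilon)^2 .$$
As $\epsilon\downarrow0$, these nonempty compact sets decrease to $\mathcal K_0$. So $\mathcal K_0$ is nonempty, and by (9) it is the set of dual solutions.

*The limit.* For $\boldsymbol q\in\mathcal K_0$, equality holds throughout (9). By Proposition 1, $\boldsymbol w=\Delta\boldsymbol q$ then solves the linear system
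$$w_i=p^*_i\,W_{n(i)}(\boldsymbol w)\quad\text{for all } i. \tag{15}$$
By (1), a nonnegative solution of (15) is either zero or positive. If $\boldsymbol w,\boldsymbol w'$ are positive solutions and $\alpha=\min_i w_i/w_i'$, then $\boldsymbol w-\alpha\boldsymbol w'$ is a nonnegative solution with a zero component. So $\boldsymbol w=\alpha\boldsymbol w'$. The route sums $\theta^{(r)}$ fix the scale. Thus $\mathcal K_0$ is a single point $\boldsymbol q^*$, and $\boldsymbol w^*:=\Delta\boldsymbol q^*\succ0$.

By compactness, each neighborhood of $\boldsymbol q^*$ contains some $\mathcal K_\epsilon$ with $\epsilon>0$. So $\boldsymbol q(t)\to\boldsymbol q^*$ uniformly. Equality in (9), together with (R3), gives $\boldsymbol v^*=\boldsymbol\mu(\boldsymbol p(\boldsymbol w^*))$, so $\boldsymbol v^*$ is unique. Since $\boldsymbol\mu(\boldsymbol p(\cdot))$ is continuous at $\boldsymbol w^*$, also $\boldsymbol v(t)\to\boldsymbol v^*$ uniformly. ■

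This completes the proof of the main theorem. The rest of the paper gives extensions.

**Corollary 1:** Under the assumptions of Theorem 1, there are $C,c>0$ such that every FSP satisfies $\|\boldsymbol q(t)-\boldsymbol q^*\|+\|\boldsymbol v(t)-\boldsymbol v^*\|\le Ce^{-ct}$ for all $t\ge0$.

*Proof:* For $t>0$ let $G=H(\boldsymbol w)-U^*$. By (9), $G\ge H(\boldsymbol w)-\boldsymbol w\cdot\log\boldsymbol\mu(\boldsymbol p^*)$. By (6), this difference is the sum over $n$ of $W_n$ times the relative entropy of node $n$'s probability vector under $\boldsymbol p(\boldsymbol w)$ with respect to that under $\boldsymbol p^*$. By Pinsker's inequality, a relative entropy is at least twice the squared difference in any one coordinate. Since $W_n\le\Theta$,
$$G\ge\frac2\Theta\max_i\big(w_i-p_i^*W_{n(i)}(\boldsymbol w)\big)^2 .$$
The linear map $\boldsymbol w\mapsto(w_i-p^*_iW_{n(i)}(\boldsymbol w))_i$ vanishes at $\boldsymbol w^*$. It is injective on vectors with zero route sums, since otherwise (15) would have a second positive solution with the same route sums. Hence $G\ge c_1\|\boldsymbol w-\boldsymbol w^*\|_1^2$ for a constant $c_1>0$.

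On the other hand, $\boldsymbol w^*\cdot\log\boldsymbol v\le H(\boldsymbol w^*)=U^*$, and $\boldsymbol w-\boldsymbol w^*$ has zero route sums. So
$$G\le(\boldsymbol w-\boldsymbol w^*)\cdot\log\boldsymbol v\le\|\boldsymbol w-\boldsymbol w^*\|_1\max_r\log(b_r/a_r).$$
Thus $\log(b_r/a_r)\ge\sqrt{c_1G}$ on some route. Using $b_r\ge\beta$, (14) and $G\le|U^*|$, we get, almost everywhere,
$$\dot G\le-\frac{\beta^2}{d}\big(1-e^{-\sqrt{c_1G}}\big)^2\le-c_2G$$
with a constant $c_2>0$. So $G$, and with it $\|\boldsymbol q-\boldsymbol q^*\|$, decays exponentially. The rates are bounded and $\boldsymbol\mu(\boldsymbol p(\cdot))$ is Lipschitz near $\boldsymbol w^*$, so $\|\boldsymbol v-\boldsymbol v^*\|$ does too. ■

### D. Generalization: Minimum Flow Rates

Add to (8) the constraints $v_1^{(r)}\ge\lambda^{(r)}$, where $\lambda^{(r)}\ge0$. The symbols $U^*,\boldsymbol v^*,\boldsymbol p^*$ now refer to this problem. The *feasibility condition* of [5] asks that all the constraints can be met strictly. It yields $\delta>0$ and a positive vector $\boldsymbol z\in\mathcal M$, with a constant value $z^{(r)}$ along each route, such that
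$$z^{(r)}\ge e^\delta\lambda^{(r)} . \tag{16}$$

Each source now keeps a token counter $Y^{(r)}$. Tokens arrive at long-run rate $\lambda^{(r)}$, and each first-hop success removes one if any is present. The source uses $Q_1^{(r)}=\lfloor\theta^{(r)}/\eta\rfloor+Y^{(r)}$. Accordingly, in the definitions of $\mathcal D$ and of an FSP we take $q_1=\theta+y$ with $y\ge0$ on each route, and add to (10) the equation
$$\dot y=\begin{cases}\lambda-v_1,&y>0,\\ [\lambda-v_1]^+,&y=0.\end{cases} \tag{17}$$
As in [5], if $\lambda^{(r)}=0$ then $y^{(r)}\equiv0$, and terms with the factor $y^{(r)}$ are omitted. Proposition 2 extends to this system when the rescaled initial states are bounded, because a limit has $\dot y\ge\lambda-v_1$, with equality while $y>0$.

The dual problem is to minimize, over the new set $\mathcal D$, the continuous function
$$F(\boldsymbol q)=H(\Delta\boldsymbol q)-\sum_ry^{(r)}\log\lambda^{(r)} .$$

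**Theorem 2** ([5, Theorem 2])**:** Assume strong connectivity, all $\theta^{(r)}>0$, and the feasibility condition. Then the primal and dual solutions $\boldsymbol v^*,\boldsymbol q^*$ are unique. Moreover, $\boldsymbol q(t)\to\boldsymbol q^*$ and $\boldsymbol v(t)\to\boldsymbol v^*$, uniformly over all FSPs that start in a given compact set.

*Proof:* For any positive feasible $\boldsymbol x$,
$$F(\boldsymbol q)\ge\Delta\boldsymbol q\cdot\log\boldsymbol x-\sum_ry^{(r)}\log\lambda^{(r)}\ge\sum_r\theta^{(r)}\log x_1^{(r)}+\sum_ry^{(r)}\log\frac{x^{(r)}_1}{\lambda^{(r)}} . \tag{18}$$
Taking $\boldsymbol x=\boldsymbol v^*$ gives $F\ge U^*$. Taking $\boldsymbol x=\boldsymbol z$ shows that $F$ has compact sublevel sets.

The proof of Lemma 2 used only $q_1>0$ and $\dot q_1\ge-v_1$ about the source queues, so the lemma still holds. In (13), $\dot q_1=\dot y$ is now either $0$ or $\lambda-v_1$. In both cases $\dot y\,(u_1-\log\lambda)\le-\dot y^2$. Hence
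$$\frac{d}{dt}F(\boldsymbol q)\le-\|\dot{\boldsymbol q}\|^2, \tag{19}$$
and the FSPs in question stay in a compact set $\{F\le C\}$.

Fix $\epsilon>0$. We claim that $\|\dot{\boldsymbol q}\|$ is bounded away from zero, over all these FSPs and all regular times with $F\ge U^*+\epsilon$. If not, choose a sequence of paths and such times along which $\dot{\boldsymbol q}\to0$ and the states and rates converge to some $(\boldsymbol q,\boldsymbol v)\in\mathcal D\times\mathcal M$. By (10), $\boldsymbol v$ is constant along each route. By (17), $v_1\ge\lambda$, with equality if $y>0$. Along the sequence, $\theta^{(r)}\log b_r\ge H(\boldsymbol w)$ is bounded below, so $\boldsymbol v\succ0$. Thus $\boldsymbol v$ is feasible, and passing to the limit gives
$$F(\boldsymbol q)=\sum_r\Big[(\theta^{(r)}+y^{(r)})\log v^{(r)}_1-y^{(r)}\log\lambda^{(r)}\Big]=\sum_r\theta^{(r)}\log v_1^{(r)}\le U^* .$$
This contradiction proves the claim. By (19), $F(\boldsymbol q(t))\to U^*$ uniformly.

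Finally, let $F(\boldsymbol q)=U^*$. Equality in (18) for $\boldsymbol x=\boldsymbol v^*$ shows that $\Delta\boldsymbol q$ solves (15), and that $y^{(r)}=0$ whenever $v_1^{(r)*}>\lambda^{(r)}$. At least one route has this strict inequality, since otherwise $\boldsymbol z$ would have greater utility than $\boldsymbol v^*$. On that route the weights sum to $\theta^{(r)}$, which fixes the scale in (15). So $\{F=U^*\}$ is a single point with positive weights, and the proof ends as for Theorem 1. ■

## VI. Stochastic Stability with Exogenous Arrivals

Now let $Q^{(r)}_1$ be an ordinary queue, fed by i.i.d. arrivals $A^{(r)}(t)$ that are independent across flows. As in [5], assume that they have mean $\lambda^{(r)}>0$ and that $\mathbb P\{A^{(r)}(t)=0\}>0$. A nonempty network has a positive weight, and hence a positive probability of a success. So the empty state can always be reached. We consider the Markov chain $\boldsymbol Q(t)$ on the states reachable from the empty one. There it is irreducible and aperiodic, and satisfies (7).

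**Theorem 3** ([5, Theorem 3])**:** For such arrivals, under strong connectivity and the feasibility condition, $\boldsymbol Q(t)$ is ergodic.

The FSPs of this system are those of Section V-D with all $\theta^{(r)}=0$, so that $y=q_1$. Proposition 2 holds for bounded rescaled initial states, by the same proof and the strong law for the arrivals. We first prove the fluid statement.

**Theorem 4** ([5, Theorem 4])**:** Under the assumptions of Theorem 3, there is $T>0$ such that every FSP with $\|\boldsymbol q(0)\|=1$ has $\boldsymbol q(t)=0$ for all $t\ge T$.

*Proof:* In the first part of the proof of Lemma 2, the case $j=1$ is now excluded by $\dot q_1=\lambda>0\ge\dot q_{k+1}$. The second part then gives $\boldsymbol w(t)\succ0$ whenever $t>0$ and $\boldsymbol q(t)\ne0$. On this open set of times, $F(\boldsymbol q(t))$ is locally Lipschitz and (19) holds almost everywhere.

At such times, (3) and (16) give
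$$F(\boldsymbol q)=\sum_{r,j}w^{(r)}_j\log\frac{v^{(r)}_j}{\lambda^{(r)}}\ \ge\ \sum_{r,j}w^{(r)}_j\log\frac{z^{(r)}}{\lambda^{(r)}}\ \ge\ \delta\sum_iw_i>0 .$$
So some hop $k$ of some route has $v_k\ge e^\delta\lambda$. If the time is regular, then $\dot q_1+\dots+\dot q_k=\lambda-v_k\le-\delta\lambda$. By (19), $F$ falls at rate at least $\kappa=(\delta\min_r\lambda^{(r)})^2/d$.

Suppose $\boldsymbol q(t)\ne0$. Let $s$ be the last zero of $\boldsymbol q$ before $t$, or $s=0$ if there is none. Then
$$0<F(\boldsymbol q(t))\le F(\boldsymbol q(s))-\kappa(t-s).$$
Since $F(0)=0$, there was no such zero. So $t<F(\boldsymbol q(0))/\kappa\le T:=\sum_r|\log\lambda^{(r)}|/\kappa$. ■

*Proof of Theorem 3.* We use the standard fluid form of Foster's criterion (see [2] and [8, Chapters 8–9]). An irreducible chain on a subset of $\mathbb Z_+^d$, with $\mathbb E_{\boldsymbol x}\|\boldsymbol Q(1)\|<\infty$ for all $\boldsymbol x$, is positive recurrent if, for some $T>0$,
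$$\mathbb E_{\boldsymbol x}\big\|\boldsymbol Q(\lceil T\|\boldsymbol x\|\rceil)\big\|\big/\|\boldsymbol x\|\to0\qquad\text{as }\|\boldsymbol x\|\to\infty .$$
Take $\eta=1/\|\boldsymbol x\|$. By Proposition 2, applied along subsequences, and Theorem 4, the ratio $\|\boldsymbol Q(\lceil T\|\boldsymbol x\|\rceil)\|/\|\boldsymbol x\|$ tends to zero in probability. It is at most $\sqrt d$ plus the rescaled total number of arrivals, which converges in $L^1$. So it is uniformly integrable, and its mean tends to zero. ■
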